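# Optimal Convergence Rates for Universal Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive matrices parameterize sets of kernels which are tractable, dense and universal. A kernel is learned from such a set by solving a sequence of Support Vector Machine (SVM) problems. Talitckii, Colbert and Peet gave a Frank–Wolfe algorithm for this task with $O(1/k)$ convergence, where the constant depends on the data. In this paper, we determine the best rate obtainable from the same SVM sub-problem. For an $n\times n$ parameter matrix, we give an algorithm whose relative error and relative duality gap after $k$ SVM solves are

$$O\left(\min\left\{\frac{n}{k^2},\ \frac{n^2}{k^3}\right\}\right).$$

The constant is absolute, and the bound holds for classification and regression with no assumption on the data or the kernels. We then prove a matching lower bound for all $k\le n^2/48$ and every deterministic algorithm which accesses the kernels through this sub-problem. Neither bound contains a logarithmic factor.

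**Keywords:** kernel learning, universal kernels, semidefinite programming, acceleration, oracle complexity

## 1. Introduction

The quality of a kernel classifier or predictor depends on the kernel, which is a reason to choose the kernel by optimization. Colbert and Peet (2020) parameterized kernels by positive semidefinite matrices $P$ of order $n$, and showed that one choice of basis, the Tessellated Kernels, gives a tractable, dense and universal set. The resulting Generalized Kernel Learning (GKL) problem is a semidefinite program whose size grows with the number of samples.

To avoid solving this program directly, Talitckii, Colbert and Peet (2024) alternate between training an SVM for fixed $P$, a sub-problem they call $OPT\_A(P)$, and updating $P$. Algorithms of this type, such as SimpleMKL (Rakotomamonjy et al., 2008), are known as *wrappers*. Their main theorem states $O(1/k)$ convergence for a Frank–Wolfe wrapper. Its constant, inherited from Jaggi (2013), is the curvature of $OPT\_A$, which depends on the data and is not estimated. They also state an $O(1/k^2)$ rate for a primal-dual method with a modified sub-problem. That result requires the kernel matrix to be positive definite for every feasible $P$, which fails for Tessellated Kernels (see Section 6).

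Faster rates are known under further hypotheses. Garber (2026) obtains linear convergence over the spectrahedron for smooth objectives with quadratic growth and minimizers of a common rank. Aybat and Wang (2026) obtain it for restarted primal-dual methods under metric subregularity. GKL is also a form of trace norm regularization (Argyriou et al., 2008), in which wrappers correspond to reweighting with one-sided weights (Fornasier et al., 2011). For reweighted least squares, Kümmerle et al. (2026) prove linear convergence under a null space property.

The methods which need no such hypotheses have other costs. Smoothing with acceleration (Nesterov, 2005) again leads to a rate of order $1/k$. Cutting plane methods converge linearly, but use on the order of $n^2$ solves for each halving of their error bound (see Bubeck, 2015). Bounds of about $n^{1/3}$ least squares solves at fixed accuracy (Chin et al., 2013; Ene and Vladu, 2019) concern diagonal weights. Path-following methods (Tran-Dinh et al., 2018) replace $OPT\_A$ by a Newton sub-problem and are not wrappers.

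The goal of this paper is to find the optimal rate for wrappers. Let

$$\rho(n,k):=\frac{n^2}{k^2(n+k)}.$$

In Section 4 we construct a wrapper with relative error $O(\rho(n,k))$ after $k$ solves. The constant does not depend on the samples, their number, the penalty or the basis. In Section 5 we show that no deterministic wrapper does better for $k\le n^2/48$. Thus, for $n^{-4}\le\varepsilon\le1$, the number of SVM solves required for relative error $\varepsilon$ is

$$\Theta\left(\min\left\{(n/\varepsilon)^{1/2},\ (n^2/\varepsilon)^{1/3}\right\}\right).$$

In particular, $O(n^2)$ solves already give error $n^{-4}$. In Appendix A we specialize path-following to GKL and show that modifying the sub-problem allows linear convergence with no hypotheses.

The main difficulty is that the optimal $P$ may be singular, so that the natural metric $P^{-1}$ degenerates as the algorithm converges. We overcome this by maintaining a nearly optimal matrix $P_0$ such that $\operatorname{tr}(P_0^{-1}P')=O(n)$ for *every* nearly optimal $P'$. This property makes acceleration possible, and we show that the accelerated iteration reproduces it at half the error.

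Several ingredients are borrowed. The extrapolation is Nesterov's, and the division into serious and null steps comes from bundle methods (see Lan, 2015, for their acceleration). That the geometry of an $\ell_1$ ball improves an accelerated rate from $k^{-2}$ to about $k^{-3}$ was shown by Ouyang (2026), Martínez-Rubio et al. (2026) and Loginov et al. (2026). Our second regime rests on the same phenomenon, although their theorems need a smoothness constant which is not available here. The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin (1983).

## 2. Notation

For matrices, $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and $\|A\|$, $\|A\|_{op}$, $\|A\|_*$ are the Frobenius, spectral and nuclear norms. For $P\succeq0$ we write $\langle A,B\rangle_P=\operatorname{tr}(A^TPB)$ and $\|A\|_P^2=\langle A,A\rangle_P$. The order of $P$ is $n$, denoted $n_P$ by Talitckii et al. (2024), and

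$$\mathcal X:=\{P\succeq0:\operatorname{tr}P=1\}.$$

Their normalization $\operatorname{tr}P=n$ differs only by a scaling of the basis. From now on, constants in $O(\cdot)$ are absolute and sub-problems are solved exactly.

## 3. Kernel Sets and Wrapper Algorithms

Let $N(z,x)\in\mathbb R^n$ be a bounded measurable function on a product of compact sets. The associated Generalized Kernel Set consists of the kernels

$$\mathsf k_P(x,x')=\int N(z,x)^TPN(z,x')\,dz,\qquad P\in\mathcal X.$$

Fix data $(x_i,y_i)_{i=1}^m$ and a penalty $C>0$. For classification, let

$$\mathcal Y=\{\alpha\in[0,C]^m:y^T\alpha=0\},\qquad\kappa(\alpha)=\mathbf 1^T\alpha,\qquad e=y.$$

For regression, let

$$\mathcal Y=\{\alpha\in[-C,C]^m:\mathbf 1^T\alpha=0\},\qquad\kappa(\alpha)=y^T\alpha-\epsilon_{\rm svr}\|\alpha\|_1,\qquad e=\mathbf 1.$$

The components of the functions $N(\cdot,x_i)$ span a subspace of $L_2$ of finite dimension $q$. In orthonormal coordinates, $N(\cdot,x_i)$ is a matrix $N_i\in\mathbb R^{n\times q}$. Put $A(\alpha)=\sum_ie_i\alpha_iN_i$. The two sub-problems of GKL are

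$$f(P):=OPT\_A(P)=\max_{\alpha\in\mathcal Y}\ \kappa(\alpha)-\tfrac12\|A(\alpha)\|_P^2,\tag{1}$$

$$OPT\_P(\alpha)=\min_{P\in\mathcal X}\ \kappa(\alpha)-\tfrac12\|A(\alpha)\|_P^2=\kappa(\alpha)-\tfrac12\|A(\alpha)\|_{op}^2 .$$

By the minimax theorem, $f^*:=\min_{\mathcal X}f=\max_{\mathcal Y}OPT\_P$. We fix a minimizer $P^*$. If $\alpha$ attains the maximum in (1), we call $A(\alpha)$ a *response* at $P$.

**Definition 1.** A *wrapper* is an algorithm which knows $\mathcal Y$ and $\kappa$, and accesses the basis only through SVM solves. In each solve it selects $P\in\mathcal X$ and receives $f(P)$, a maximizer $\alpha$ in (1), and $A(\alpha)$.

The Frank–Wolfe algorithm of Talitckii et al. is a wrapper, since its gradient is $-\frac12A(\alpha)A(\alpha)^T$.

Our upper bounds use only the following property of the problem.

**(H)** $\mathcal Y$ is compact, convex and contains $0$; $\kappa$ is continuous and concave with $\kappa(0)=0$; and $A$ is linear.

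## 4. An Optimal Algorithm for Generalized Kernel Learning

In this section, we first derive an inequality which takes the place of smoothness. We use it to find a starting point within a constant factor of optimality, and then to halve the error repeatedly. Each halving calls a cutting rule, for which we give two constructions.

### 4.1 A Primal-Dual Inequality

As a maximum of affine functions, $f$ is convex. It is also nonnegative, and nonincreasing in the semidefinite order.

**Lemma 2.** Let $P'\succeq0$ and let $A'$ be a response at $P'$.

(a) $f(P'/s)\le sf(P')$ for all $s\ge1$.

(b) For all $\alpha\in\mathcal Y$,

$$f(P')\ge\kappa(\alpha)-\langle A(\alpha),A'\rangle_{P'}+\tfrac12\|A'\|_{P'}^2 .$$

In particular, $\|A'\|_{P'}^2\le2f(P')$.

*Proof.* Let $\phi(\alpha)=\kappa(\alpha)-\frac12\|A(\alpha)\|_{P'}^2$. By (H), $\alpha/s\in\mathcal Y$ and $\kappa(\alpha)\le s\kappa(\alpha/s)$. Hence $\kappa(\alpha)-\frac1{2s}\|A(\alpha)\|_{P'}^2\le s\phi(\alpha/s)$, which gives (a).

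For (b), let $\alpha'$ be a maximizer with $A(\alpha')=A'$. For $0<s<1$,

$$f(P')\ge\phi((1-s)\alpha'+s\alpha)\ge(1-s)f(P')+s\phi(\alpha)+\tfrac12s(1-s)\|A(\alpha)-A'\|_{P'}^2 .$$

Subtract $(1-s)f(P')$, divide by $s$, let $s\to0$ and expand the square. The last claim is the case $\alpha=0$. ∎

**Lemma 3.** Let $P\succ0$ and $P'\succeq0$ have responses $A$ and $A'$. For any $Y\in\mathbb R^{n\times q}$, put $B=P^{-1}Y$ and $G=B-A$. Then

$$f(P')\ge f(P)+\langle G,P'A'-Y\rangle+\tfrac12\|G\|_P^2+\tfrac12\|A'-B\|_{P'}^2-\tfrac12\langle BB^T,P'-P\rangle.\tag{2}$$

*Proof.* Lemma 2(b), applied to the maximizer at $P$, gives

$$f(P')\ge f(P)+\tfrac12\|A\|_P^2-\langle A,A'\rangle_{P'}+\tfrac12\|A'\|_{P'}^2 .$$

Now substitute the identities

$$\tfrac12\|A\|_P^2=\tfrac12\|G\|_P^2-\langle G,Y\rangle+\tfrac12\|B\|_P^2,$$

$$-\langle A,A'\rangle_{P'}+\tfrac12\|A'\|_{P'}^2=\langle G,P'A'\rangle+\tfrac12\|A'-B\|_{P'}^2-\tfrac12\|B\|_{P'}^2 .\qquad∎$$

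The matrix $PA$ is the weight vector of the SVM in feature space. Inequality (2) suggests that we extrapolate these weight vectors to obtain $Y$, and then choose $P$ so as to control the last term.

### 4.2 Step 1: Finding a Centered Pair

The following property is the invariant of our algorithm.

**Definition 4.** Let $P_0\in\mathcal X$ be positive definite and $B_0\in\mathbb R^{n\times q}$. The pair $(P_0,B_0)$ is *$\varepsilon$-centered* if $f(P_0)\le f^*+\varepsilon$ and, for every $P'\in\mathcal X$ with $f(P')\le f^*+\varepsilon$ and every response $A'$ at $P'$,

$$\langle P_0^{-1},P'\rangle\le9n,\qquad\|A'-B_0\|_{P'}^2\le5\varepsilon .$$

> **Algorithm 1 (initialization).** Set $X_0=Z_0=0$. For $t=1,\dots,k_0:=\lceil4\sqrt n\rceil$:
>
> 1. Set $Y_t=\frac{t-1}{t+1}X_{t-1}+\frac2{t+1}Z_{t-1}$.
> 2. Let $P_t$ minimize $\|Y_t\|_{P^{-1}}^2$ over $P\in\mathcal X$ with $P\succeq I/(2n)$.
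> 3. Solve $OPT\_A(P_t)$ to obtain a response $A_t$, and set $G_t=P_t^{-1}Y_t-A_t$.
> 4. Set $X_t=P_tA_t$ and $Z_t=Z_{t-1}-\frac t{4n}G_t$.

**Lemma 5.** Algorithm 1 satisfies $f(P_t)\le2f^*(1+8n/t^2)$. Consequently $F:=f(P_{k_0})$ lies in $[f^*,3f^*]$. The pair $(P_{k_0},0)$ is $F$-centered.

*Proof.* Let $P^\circ=\frac12(P^*+I/n)$, with response $A^\circ$, and let $W=P^\circ A^\circ$. By Lemma 2, $f(P^\circ)\le2f^*$ and $\|W\|^2\le\|A^\circ\|_{P^\circ}^2\le2f(P^\circ)$.

The gradient of $P\mapsto\|Y\|_{P^{-1}}^2$ is $-BB^T$. So by optimality in line 2, the last term of (2) may be dropped whenever $P'\in\mathcal X$ and $P'\succeq I/(2n)$. Let $\Lambda_t=t(t+1)/2$. Add (2) for $P'=P_{t-1}$ with weight $\Lambda_{t-1}$ (zero if $t=1$) and for $P'=P^\circ$ with weight $t$. Since $\|G_t\|_{P_t}^2\ge\|G_t\|^2/(2n)$,

$$\begin{aligned}\Lambda_tf(P_t)-\Lambda_{t-1}f(P_{t-1})-tf(P^\circ)&\le t\langle G_t,Z_{t-1}-W\rangle-\frac{t^2}{8n}\|G_t\|^2\\&=2n\left(\|Z_{t-1}-W\|^2-\|Z_t-W\|^2\right).\end{aligned}$$

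Summing gives $f(P_t)\le f(P^\circ)+2n\|W\|^2/\Lambda_t\le2f^*(1+8n/t^2)$.

Finally, if $P'\in\mathcal X$ and $f(P')\le f^*+F$, then $\langle P_{k_0}^{-1},P'\rangle\le2n$ and $\|A'\|_{P'}^2\le2f(P')\le4F$. ∎

If $F=0$ the problem is solved, so we assume $F>0$.

### 4.3 Step 2: Halving the Error

Let $(P_0,B_0)$ be $\varepsilon$-centered, with $0<\varepsilon\le F$. Let $\Pi\in\mathbb R^{q\times q}$ be the orthogonal projection onto the row space of $B_0$, so that $\operatorname{rank}\Pi\le n$. Define

$$a=6\sqrt{nF},\qquad b=\sqrt{45n\varepsilon},\qquad\mathcal U=\{U\in\mathbb R^{n\times q}:\|U\|_*\le a,\ \|U(I-\Pi)\|\le b\}.$$

After rescaling, this convex set contains all nearly optimal weight vectors.

**Lemma 6.** If $P'\in\mathcal X$ has response $A'$ and $f(P')\le f^*+\varepsilon$, then $P_0^{-1/2}P'A'\in\mathcal U$.

*Proof.* Write the matrix as $(P_0^{-1/2}P'^{1/2})(P'^{1/2}A')$. The factors have squared Frobenius norms at most $9n$ and $2f(P')\le4F$, so the product has nuclear norm at most $a$. Since $B_0(I-\Pi)=0$, we also have $\|P'^{1/2}A'(I-\Pi)\|^2\le\|A'-B_0\|_{P'}^2\le5\varepsilon$, which gives the second bound. ∎

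**Definition 7.** A *cutting rule* of length $M$ and margin $\gamma$ proposes points $Z_1,\dots,Z_M\in\mathbb R^{n\times q}$ in turn. After proposing $Z_j$ it receives an arbitrary $u_j$ with $\|u_j\|=1$. At the end it returns a probability vector $\omega$ such that

$$\sum_{j=1}^M\omega_j\langle u_j,Z_j-U\rangle\le\gamma\qquad\text{for all }U\in\mathcal U.\tag{3}$$

Given $\tau\in(0,1]$, we set

$$\mu=\frac\varepsilon{8n},\qquad\gamma=\sqrt{\frac\varepsilon{32\tau}},\qquad v(P)=f(P)-\mu\log\det\left(P-\tfrac18P_0\right).$$

> **Algorithm 2 (one stage).** The input is $(P_0,B_0)$, a response $A_0$ at $P_0$, the numbers $\varepsilon$ and $\tau$, and a cutting rule of length $M$ and margin $\gamma$. Set $(P_c,A_c)=(P_0,A_0)$ and $j=1$. While $j\le M$:
>
> 1. Set $Y=(1-\tau)P_cA_c+\tau P_0^{1/2}Z_j$.
> 2. Let $P$ minimize $\frac12\|Y\|_{P^{-1}}^2-\mu\log\det(P-\frac18P_0)$ over $P\in\mathcal X$ with $P\succ\frac18P_0$.
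> 3. Solve $OPT\_A(P)$ to obtain a response $A$. Set $B=P^{-1}Y$ and $G=B-A$.
> 4. If $v(P)\le v(P_c)-\tau\varepsilon/8$, take a *serious step*: set $(P_c,A_c)=(P,A)$.
> 5. Otherwise take a *null step*. If $G=0$, return $(P,B)$. If not, store $(P^{(j)},B^{(j)})=(P,B)$ and $g_j=\|G\|_{P_0}$, pass $u_j=P_0^{1/2}G/g_j$ to the rule, and increase $j$.
>
> Return $\sum_j\lambda_j(P^{(j)},B^{(j)})$, where $\lambda$ is the probability vector proportional to $(\omega_j/g_j)_j$.

The minimizer in line 2 exists, since the domain is bounded and the objective tends to infinity at its boundary.

**Proposition 8.** Algorithm 2 uses at most $M+11/\tau$ SVM solves and returns an $(\varepsilon/2)$-centered pair.

*Proof.* We first count the serious steps. Let $P\in\mathcal X$ with $P\succ\frac18P_0$, and put $\delta=(f(P)-f^*)/\varepsilon$. By convexity, $f$ is at most $f^*+\varepsilon$ at $(P+\delta P^*)/(1+\delta)$. Definition 4 therefore gives $\langle P_0^{-1},P\rangle\le9n(1+\delta)$. By the arithmetic-geometric mean inequality,

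$$\log\det\left(P-\tfrac18P_0\right)-\log\det\left(\tfrac78P_0\right)\le n\log\frac{72(1+\delta)}7\le n(3+\delta).$$

Hence

$$v(P_0)-v(P)\le\varepsilon-\delta\varepsilon+\tfrac\varepsilon8(3+\delta)\le\tfrac{11}8\varepsilon,$$

and there are at most $11/\tau$ serious steps. There are at most $M$ null steps.

Next, consider any iteration and write $R=P-\frac18P_0$. Stationarity in line 2 says that $\frac12BB^T+\mu R^{-1}$ is a multiple of $I$. Thus, for all $P'\in\mathcal X$,

$$-\tfrac12\langle BB^T,P'-P\rangle=\mu\langle R^{-1},P'-P\rangle=\mu\left\langle R^{-1},P'-\tfrac18P_0\right\rangle-\tfrac\varepsilon8.\tag{4}$$

Apply (2) with $P'=P_c$. By the first equality in (4) and concavity of $\log\det$,

$$v(P_c)-v(P)\ge\langle G,P_cA_c-Y\rangle+\tfrac12\|G\|_P^2 .$$

In a null step the left side is less than $\tau\varepsilon/8$. By line 1, $\frac{1-\tau}\tau(P_cA_c-Y)=Y-P_0^{1/2}Z_j$. Multiplying by $(1-\tau)/\tau$, we find that every null step satisfies

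$$\tfrac\varepsilon8\ge\langle G,Y-P_0^{1/2}Z_j\rangle+\tfrac{1-\tau}{2\tau}\|G\|_P^2.\tag{5}$$

Now fix $P'\in\mathcal X$ with $f(P')\le f^*+\varepsilon$, and a response $A'$ at $P'$. Define

$$U=P_0^{-1/2}\left(\tfrac78P'A'+\tfrac18P_0A_0\right),\qquad\Psi(P,B)=\mu\langle P^{-1},P'\rangle+\tfrac12\|A'-B\|_{P'}^2 .$$

By Lemma 6, $U\in\mathcal U$. Add (2) for $P'$ with weight $\frac78$ and for $P_0$ with weight $\frac18$. In the terms given by (4), the multiples of $P_0$ cancel. Dropping $\|A_0-B\|_{P_0}^2$ and using $R^{-1}\succeq P^{-1}$, we obtain

$$\tfrac78f(P')+\tfrac18f(P_0)+\tfrac\varepsilon8\ge f(P)+\tfrac78\Psi(P,B)+\langle G,P_0^{1/2}U-Y\rangle+\tfrac12\|G\|_P^2.\tag{6}$$

Since $P\succeq\frac18P_0$ and $4\tau\gamma^2=\varepsilon/8$, we also have

$$\frac{\|G\|_P^2}{2\tau}\ge\frac{\|G\|_{P_0}^2}{16\tau}\ge\gamma\|G\|_{P_0}-\frac\varepsilon8.\tag{7}$$

Add (5) and (6), and use (7) and $f(P_0)\le f^*+\varepsilon$. In every null step,

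$$f(P)-f^*+\tfrac78\Psi(P,B)\le\tfrac78\left(f(P')-f^*\right)+\tfrac\varepsilon2+\left[\langle P_0^{1/2}G,Z_j-U\rangle-\gamma\|G\|_{P_0}\right].$$

The bracket vanishes if $G=0$. Otherwise it equals $g_j(\langle u_j,Z_j-U\rangle-\gamma)$, whose average with weights $\lambda_j$ is nonpositive by (3). Both $f$ and $\Psi$ are convex, so in either case the returned pair $(\bar P,\bar B)$ satisfies

$$f(\bar P)-f^*+\tfrac78\Psi(\bar P,\bar B)\le\tfrac78\left(f(P')-f^*\right)+\tfrac\varepsilon2 .$$

Taking $P'=P^*$ gives $f(\bar P)\le f^*+\varepsilon/2$. Taking any $P'$ with $f(P')\le f^*+\varepsilon/2$ gives $\Psi(\bar P,\bar B)\le\frac{15}{14}\varepsilon$, and hence

$$\langle\bar P^{-1},P'\rangle\le\tfrac{60}7n\le9n,\qquad\|A'-\bar B\|_{P'}^2\le\tfrac{15}7\varepsilon\le5\cdot\tfrac\varepsilon2 .\qquad∎$$

### 4.4 A Cutting Rule for $O(1/k^2)$ Convergence

The first rule is the perceptron, with its classical analysis (Novikoff, 1962).

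**Lemma 9.** There is a cutting rule of margin $\gamma$ and length $M=\lceil a^2/\gamma^2\rceil$.

*Proof.* Take $Z_1=0$, $Z_{j+1}=Z_j-\gamma u_j$ and $\omega_j=1/M$. Then

$$\langle u_j,Z_j-U\rangle=\frac{\|Z_j-U\|^2-\|Z_{j+1}-U\|^2}{2\gamma}+\frac\gamma2 .$$

For $U\in\mathcal U$ we have $\|U\|\le a$, so the average over $j$ is at most $a^2/(2\gamma M)+\gamma/2\le\gamma$. ∎

### 4.5 A Cutting Rule for $O(1/k^3)$ Convergence

The perceptron uses only the radius of $\mathcal U$. However, $\mathcal U$ also lies within distance $b$ of a nuclear norm ball of dimension at most $n^2$. To exploit this, we cut through centroids of a log-concave density. Related centroid rules appear in Gilad-Bachrach et al. (2004) and Gollapudi et al. (2021).

We need four known facts, in which $\Gamma$ is a standard Gaussian vector or matrix.

- **(F1)** For an integrable log-concave density, every closed half-space containing the centroid carries at least a fraction $1/e$ of the mass (Lovász and Vempala, 2007).
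- **(F2)** For nonempty compact convex $K\subset\mathbb R^D$,
$$(2\pi)^{-D/2}\int e^{-\operatorname{dist}(x,K)^2/2}\,dx\le\exp\left(\mathbb E\max_{S\in K}\langle\Gamma,S\rangle\right).$$
This is McMullen's (1991) bound on the Wills functional; see also Vitale (1996).
- **(F3)** For any $u_1,\dots,u_M$ and $t>0$, $\Pr(|\langle u_j,\Gamma\rangle|\le t\text{ for all }j)\ge\prod_j\Pr(|\langle u_j,\Gamma\rangle|\le t)$ (Šidák, 1967).
- **(F4)** If $\Gamma$ is $n\times n'$, then $\mathbb E\|\Gamma\|_{op}\le\sqrt n+\sqrt{n'}$ (Davidson and Szarek, 2001).

**Lemma 10.** There is a cutting rule of margin $\gamma$ and length $M=\lceil10a\sqrt n/\gamma+5b^2/\gamma^2\rceil$.

*Proof.* Let $K=\{S:S=S\Pi,\ \|S\|_*\le a\}$ and $s=\gamma/2$. Let $\nu$ be the measure on $\mathbb R^{n\times q}$ with the log-concave density

$$(2\pi s^2)^{-nq/2}\exp\left(-\operatorname{dist}(Z,K)^2/(2s^2)\right).$$

Put $\Omega_1=\mathbb R^{n\times q}$. The rule proposes the centroid $Z_j$ of $\nu$ restricted to $\Omega_j$, and sets

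$$\Omega_{j+1}=\Omega_j\cap\{Z:\langle u_j,Z-Z_j\rangle\le0\}.$$

By (F1), each $\Omega_j$ has positive mass, and each cut removes at least a fraction $1/e$ of it. By (F4), $\mathbb E\max_K\langle\Gamma,S\rangle=a\,\mathbb E\|\Gamma\Pi\|_{op}\le2a\sqrt n$. Applying (F2) to $K/s$ gives

$$\nu(\Omega_{M+1})\le(1-1/e)^Me^{4a\sqrt n/\gamma}.\tag{8}$$

Suppose that some $U\in\mathcal U$ satisfies $\langle u_j,Z_j-U\rangle>\gamma$ for all $j$. Let $\Sigma=\{\xi:|\langle u_j,\xi\rangle|\le\gamma\text{ for all }j\}$, so that $U+\Sigma\subset\Omega_{M+1}$. Let $E=U(I-\Pi)$. Since $U\Pi\in K$, we have $\operatorname{dist}(U+\xi,K)\le\|\xi+E\|$. Using the symmetry of $\Sigma$, and then (F3) with $t=2$,

$$\begin{aligned}\nu(\Omega_{M+1})&\ge e^{-\|E\|^2/(2s^2)}\,(2\pi s^2)^{-nq/2}\int_\Sigma e^{-\|\xi\|^2/(2s^2)}\cosh\frac{\langle\xi,E\rangle}{s^2}\,d\xi\\&\ge e^{-2b^2/\gamma^2}(0.95)^M.\end{aligned}$$

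Since $\log\frac{0.95}{1-1/e}>0.4$, comparison with (8) yields $M<10a\sqrt n/\gamma+5b^2/\gamma^2$, a contradiction.

Therefore $\max_{U\in\mathcal U}\min_j\langle u_j,Z_j-U\rangle\le\gamma$. The set $\mathcal U$ is compact and convex, so the minimax theorem provides $\omega$ satisfying (3). ∎

### 4.6 Convergence of the Combined Algorithm

For $\theta\ge1$, define $T(\theta)=\min\{(n\theta)^{1/2},(n^2\theta)^{1/3}\}$. The first term is the minimum exactly when $\theta\le n$.

> **Algorithm 3.** Run Algorithm 1 to obtain $F$ and an $F$-centered pair. For $i=0,1,2,\dots$:
>
> 1. Apply Algorithm 2 to the current pair with $\varepsilon=2^{-i}F$ and $\tau=1/T(2^i)$. Use the rule of Lemma 9 if $2^i\le n$, and that of Lemma 10 otherwise.
> 2. Make the output the current pair, and solve $OPT\_A$ at its first component.

**Theorem 11.** There is an absolute constant $c$ with the following property. Assume (H), and let $\hat P_k$ have the least value of $f$ among the matrices used in the first $k$ SVM solves of Algorithm 3. Then, for all $k\ge1$,

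$$OPT\_A(\hat P_k)-f^*\le c\,\frac{n^2}{k^2(n+k)}\,f^* .$$

If the perceptron is used in every stage, with $\tau=(n2^i)^{-1/2}$, the error is at most $c\,nf^*/k^2$.

*Proof.* If $k<k_0$, then $k\le4\sqrt n$, and Lemma 5 bounds the error by $32nf^*/k^2\le160\rho(n,k)f^*$. So assume $k\ge k_0$.

By Lemma 5 and Proposition 8, the input of stage $i$ is $2^{-i}F$-centered. Write $\theta=2^i=F/\varepsilon$. With $\tau=(n\theta)^{-1/2}$, the length in Lemma 9 is

$$\lceil1152\,n\theta\tau\rceil=O\left((n\theta)^{1/2}\right).$$

With $\tau=(n^2\theta)^{-1/3}$, the length in Lemma 10 is

$$\left\lceil60n\sqrt{32\theta\tau}+7200\,n\tau\right\rceil=O\left((n^2\theta)^{1/3}\right).$$

Thus stage $i$ uses $O(T(2^i))$ solves.

Let $J$ be the first stage which is not complete after $k$ solves. Since $T(2\theta)\ge2^{1/3}T(\theta)$ and $k_0=O(T(1))$, summing over the stages gives $k=O(T(2^J))$. Equivalently,

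$$2^{-J}=O\left(\min\{n/k^2,\ n^2/k^3\}\right)=O(\rho(n,k)).$$

The input of stage $J$ has already been evaluated, and its error is at most $2^{-J}F\le3\cdot2^{-J}f^*$. This proves the first claim. The second follows in the same way with $T(\theta)=(n\theta)^{1/2}$. ∎

Talitckii et al. terminate on the gap between the two sub-problems. This gap converges at the same rate.

**Corollary 12.** Let $\alpha_1,\dots,\alpha_k$ be the maximizers received by Algorithm 3, and let $\hat\alpha_k$ maximize $OPT\_P$ over $\mathcal Y_k=\operatorname{conv}\{0,\alpha_1,\dots,\alpha_k\}$. Then

$$OPT\_A(\hat P_k)-OPT\_P(\hat\alpha_k)\le c\,\rho(n,k)f^* .$$

*Proof.* The problem with $\mathcal Y_k$ in place of $\mathcal Y$ satisfies (H), and its optimal value is $OPT\_P(\hat\alpha_k)\le f^*$. Each $\alpha_t$ remains a maximizer at the matrix which produced it, with the same value. The first $k$ solves are therefore also a valid run of Algorithm 3 on this smaller problem. Apply Theorem 11 to that run. ∎

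## 5. A Matching Lower Bound

We now show that both regimes of Theorem 11 are optimal. We construct the samples one at a time, so that the $t$-th solve reveals nothing about later samples.

**Theorem 13.** Let $1\le k\le n^2/48$ and $C>0$. For every deterministic wrapper there is a classification problem with $m=2k$ and $f^*>0$ on which the first $k$ matrices $P_1,\dots,P_k$ selected by the wrapper satisfy

$$\min_{t\le k}OPT\_A(P_t)-f^*\ge\frac1{768}\,\frac{n^2}{k^2(n+k)}\,f^* .$$

An output which the wrapper has not evaluated may be counted as one further solve.

*Proof.* Let $r=\lceil12k/n\rceil$ and $p=n-r$. The hypothesis implies $n\ge7$, so $r\le1+n/4\le n/2$. Set $L^2=n/(64k)$ and $\beta_t=\frac14+\frac t{4k}$. We will choose orthonormal $V_1,\dots,V_k\in\mathbb R^{p\times r}$ and use

$$E_t=\begin{bmatrix}I_r&0\\LV_t&\beta_tI_p\end{bmatrix}.$$

For a probability vector $\lambda$, let $E_\lambda$, $V_\lambda$ and $\beta_\lambda$ denote the corresponding averages.

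*The classification problem.* For each $t$, take two samples with labels $\pm1$ and matrices $\pm\sigma E_t$, where $\sigma^2=(5+4L)^2/(2C)$. These arise from a basis $N(z,x)$ on $z\in[0,n]$ whose value at a sample, for $z\in[j-1,j)$, is the $j$-th column of its matrix. If $w_t$ is the sum of the two corresponding entries of $\alpha$, then $\kappa(\alpha)=\sum_tw_t$ and $A(\alpha)=\sigma\sum_tw_tE_t$. Every $w\in[0,2C]^k$ is obtained by splitting each $w_t$ equally. Writing $w=s\lambda$ and maximizing over $s\ge0$ gives

$$f(P)=\frac1{2\sigma^2\min_\lambda\|E_\lambda\|_P^2},\qquad f^*=\frac1{2\sigma^2\min_\lambda\|E_\lambda\|_{op}^2},\tag{9}$$

provided that the maximizer $s=1/(\sigma^2\|E_\lambda\|_P^2)$ is at most $2C$ for all $\lambda$ and all $P\in\mathcal X$.

To check this, let $\xi=(\xi_1,\xi_2)$ be a unit vector and $h=\|E_\lambda^T\xi\|$. Then $\|\xi_2\|\le4h$ and $\|\xi_1\|\le h+4Lh$, so $h\ge1/(5+4L)$. Hence $\|E_\lambda\|_P^2\ge(5+4L)^{-2}$ on $\mathcal X$, and $s\le2C$.

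*The choice of $V_t$.* Suppose the wrapper selects $P=P_t$, with blocks $P_{11},P_{21},P_{22}$. At least $p/2\ge n/4$ eigenvalues of $P_{22}$ are at most $2\operatorname{tr}P_{22}/p$. The matrices $V$ whose columns lie in the span of the corresponding eigenvectors form a space of dimension at least $nr/4\ge3k$. On this space,

$$\langle V,P_{22}V\rangle\le\frac4n\operatorname{tr}P_{22}\,\|V\|^2.\tag{10}$$

Choose a unit $V_t$ in this space which is orthogonal to $P_{21}$, and to $V_j$, $P_{22}V_j$ and $H_j$ for all $j<t$. Here the $H_j$ come from earlier steps, as defined below. There are $3t-2<3k$ conditions, so such a $V_t$ exists.

Let $\lambda$ minimize $\|E_\lambda\|_P$ among probability vectors supported on $\{1,\dots,t\}$. Answer the wrapper with $w=\lambda/(\sigma^2\|E_\lambda\|_P^2)$, and put $H_t=P_{21}+LP_{22}V_\lambda$. This answer does not depend on $V_{t+1},\dots,V_k$.

*The answers are correct.* Optimality of $\lambda$ gives $\langle E_\lambda,E_j\rangle_P\ge\|E_\lambda\|_P^2$ for $j\le t$. For $j>t$, the orthogonality conditions and (10) give

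$$\begin{aligned}\langle E_\lambda,E_j-E_t\rangle_P&=L\langle H_t,V_j-V_t\rangle+\beta_\lambda(\beta_j-\beta_t)\operatorname{tr}P_{22}\\&\ge-L^2\lambda_t\langle V_t,P_{22}V_t\rangle+\frac{\operatorname{tr}P_{22}}{16k}\ \ge\ 0.\end{aligned}$$

Thus the optimality condition holds for all $j\le k$, and the answer solves $OPT\_A(P_t)$ for the final problem.

*The error.* Since $V_t\perp P_{21}$,

$$\|E_t\|_{P}^2\le\operatorname{tr}P_{11}+\left(\tfrac1{16k}+\tfrac14\right)\operatorname{tr}P_{22}\le1.$$

By (9), $f(P_t)\ge1/(2\sigma^2)$. On the other hand, for every probability vector $\lambda$, averaging the squared norms of the first $r$ columns of $E_\lambda$ gives

$$\|E_\lambda\|_{op}^2\ge1+\frac{L^2\|\lambda\|^2}r\ge1+\frac{L^2}{kr}.$$

Therefore

$$\frac{f(P_t)}{f^*}-1\ge\frac n{64k^2r}\ge\frac{n^2}{64k^2(n+12k)}\ge\frac{\rho(n,k)}{768}.\qquad∎$$

## 6. Tessellated Kernels and Computational Complexity

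### 6.1 The Learned Kernel is Universal

The Tessellated basis is

$$N(z,x)=\begin{bmatrix}Z_d(z,x)\,\mathbf I(z-x)\\Z_d(z,x)\,(1-\mathbf I(z-x))\end{bmatrix},$$

where $Z_d$ lists the monomials of degree at most $d$ and $\mathbf I$ is the indicator of the positive orthant. If $w$ selects the constant monomial in both blocks, then $w^TN\equiv1$. The set therefore contains a constant kernel, whose kernel matrix has rank one. For $m\ge2$, there is thus no modulus of strong concavity in $\alpha$ valid for all $P\in\mathcal X$. Theorem 11 does not need one.

Suppose that $x$ ranges over a box, and $z$ over that box enlarged by a positive margin. Talitckii et al. (2024) show that $\mathsf k_P$ is then universal whenever $P\succ0$. Every matrix selected by Algorithm 3 is positive definite, so all of its Tessellated iterates are universal. Note that Theorem 13 concerns general bases, and it leaves open whether this particular basis admits a faster rate.

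### 6.2 Computational Complexity

Given the integrals of products of basis functions at pairs of samples, the $k$-th kernel matrix and the products $A_tA_k^T$ of responses, for $t\le k$, can be formed in $O(m^2n^2+kmn^2)$ operations.

Apart from this and the SVM solve, the work in Algorithm 3 is independent of $m$. Indeed, the rows of all its $n\times q$ iterates lie in the span of the rows of previous responses, which has dimension at most $nk$. For the centroids, this holds because reflection in that span preserves $\nu$ and $\Omega_j$.

This remaining work is greater than the single singular value decomposition in a Frank–Wolfe step. Line 2 of Algorithm 2 is a convex problem in an $n\times n$ matrix, and Lemma 10 requires centroids and a convex problem for $\omega$. Exact centroids are not essential. If $1/e$ is replaced by $1/4$ in (F1), the proof holds with $M$ doubled, which permits sampled centroids as in Bertsimas and Vempala (2004). Our optimality claim concerns the number of SVM solves. We have not optimized constants or tested the algorithm numerically.

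## 7. Conclusion

We have determined how quickly a kernel parameterized by a positive matrix can be learned from SVM solves. The $O(1/k)$ rate improves to $O(\min\{n/k^2,n^2/k^3\})$ in relative error and relative duality gap, with an absolute constant and no assumption on the data. For $k\le n^2/48$, no deterministic wrapper improves on this by more than a constant factor. The corresponding lower bound for randomized wrappers remains open.

## Appendix A. Linear Convergence with a Modified Sub-Problem

The $O(1/k^2)$ method of Talitckii et al. changes the quadratic and linear terms of the SVM problem. Theorem 13 does not apply to such methods, and here we show that this freedom allows linear convergence. The algorithm is proximal path-following, due to Tran-Dinh et al. (2018). We supply its specialization to GKL, an explicit starting point, and the recovery of $P$.

**Proposition 14.** Assume (H). After one solve of $OPT\_A$ and $k\ge1$ maximizations over $\mathcal Y$ of $\kappa$ minus a convex quadratic, one obtains $P\in\mathcal X$ with

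$$f(P)-f^*\le9n^2\left(1+\frac1{8\sqrt n}\right)^{-k}f^* .$$

*Proof.* For $x=(A,t)\in\mathbb R^{n\times q}\times\mathbb R$, let $S=tI-\frac12AA^T$, and let $\Phi(x)=-\log\det S$ on $\{S\succ0\}$. By a Schur complement, $\Phi$ is the log-determinant barrier composed with an injective affine map. It is therefore self-concordant, with positive definite Hessian. For $d=(H,h)$, put $\dot S=hI-\frac12(AH^T+HA^T)$. Then

$$\langle\nabla\Phi(x),d\rangle=-\langle S^{-1},\dot S\rangle,\qquad\|d\|_x^2:=\langle\nabla^2\Phi(x)d,d\rangle=\|S^{-1/2}\dot SS^{-1/2}\|^2+\|H\|_{S^{-1}}^2 .$$

Let $\|\cdot\|_x^*$ be the dual norm. For symmetric $\Delta$, the functional $d\mapsto\langle\Delta,\dot S\rangle$ has dual norm at most $\|S^{1/2}\Delta S^{1/2}\|$. In particular, $\|\nabla\Phi(x)\|_x^*\le\sqrt n$.

We use a standard consequence of self-concordance (Nesterov and Nemirovskii, 1994). If $\delta=\|d\|_x<1$, then $x+d$ lies in the domain and

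$$\|\nabla\Phi(x+d)-\nabla\Phi(x)-\nabla^2\Phi(x)d\|_{x+d}^*\le\frac{\delta^2}{(1-\delta)^2}.\tag{11}$$

Define the closed convex function $g(A,t)=t-\max\{\kappa(\alpha):\alpha\in\mathcal Y,\ A(\alpha)=A\}$, equal to $+\infty$ if there is no such $\alpha$. When $S\succ0$ we have $-g(x)\le\max_{\mathcal Y}OPT\_P=f^*$. We maintain $x$, $\mu$ and $\xi\in\partial g(x)$ with

$$\|\xi/\mu+\nabla\Phi(x)\|_x^*\le\tfrac19.\tag{12}$$

To start, assume $f(I/n)>0$, since otherwise $I/n$ is optimal. Let $A$ be a response at $I/n$, and take $\mu=9f(I/n)$ and $t=n\mu$. By Lemma 2, $\mu\le9nf^*$ and $\xi=(-A/n,1)\in\partial g(x)$. Moreover,

$$\|S/(n\mu)-I\|\le\|A\|^2/(2n\mu)\le\tfrac19 .$$

So $S\succ0$, and (12) follows by taking $\Delta=I/(n\mu)-S^{-1}$.

In each iteration, divide $\mu$ by $1+\eta$, where $\eta=1/(8\sqrt n)$. The left side of (12) becomes at most $(1+\eta)/9+\eta\sqrt n\le\frac14$. Let $d=(H,h)$ minimize

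$$g(x+d)/\mu+\langle\nabla\Phi(x),d\rangle+\tfrac12\|d\|_x^2 .$$

After substituting $H=A(\alpha)-A$ and eliminating $h$, this is a problem over $\mathcal Y$ of the stated form. Let $\alpha^+$ be its solution. By optimality,

$$\xi^+:=-\mu\left(\nabla\Phi(x)+\nabla^2\Phi(x)d\right)\in\partial g(x+d).$$

Monotonicity, $\langle\xi^+-\xi,d\rangle\ge0$, gives $\|d\|_x\le\frac14$. Then (11) restores (12) at $x+d$.

Finally, put $P=\mu(S^{-1}-S^{-1}\dot SS^{-1})\succeq\frac34\mu S^{-1}$ and $E=\mu S^{-1}H$. Differentiating $\nabla\Phi=(S^{-1}A,-\operatorname{tr}S^{-1})$ shows that $\xi^+=(-PA-E,\operatorname{tr}P)$. Since $\xi^+\in\partial g(x+d)$, we have $\operatorname{tr}P=1$ and

$$\kappa(\alpha)\le\kappa(\alpha^+)+\langle PA+E,A(\alpha)-A-H\rangle\qquad\text{for all }\alpha\in\mathcal Y.$$

Subtract $\frac12\|A(\alpha)\|_P^2$, and maximize the right side over all matrices in place of $A(\alpha)$. Since $\|E\|_{P^{-1}}^2\le\frac43\langle E,H\rangle$, this gives

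$$f(P)\le\kappa(\alpha^+)-\tfrac12\|A\|_P^2-\langle PA,H\rangle=-g(x+d)+\langle P,S+\dot S\rangle .$$

The last term equals $\mu(n-\|S^{-1/2}\dot SS^{-1/2}\|^2)$. Hence $f(P)\le f^*+n\mu$, and after $k$ iterations $\mu\le9nf^*(1+\eta)^{-k}$. ∎

## References

- A. Argyriou, T. Evgeniou and M. Pontil. Convex multi-task feature learning. *Machine Learning* 73, 2008.
- N. S. Aybat and J. Wang. Restarted accelerated primal-dual algorithms with adaptive stepsizes for nonlinear conic constrained convex optimization. arXiv:2605.29291, 2026.
- D. Bertsimas and S. Vempala. Solving convex programs by random walks. *J. ACM* 51, 2004.
- S. Bubeck. Convex optimization: algorithms and complexity. *Found. Trends Mach. Learn.* 8, 2015.
- H. H. Chin, A. Mądry, G. L. Miller and R. Peng. Runtime guarantees for regression problems. *ITCS*, 2013.
- B. Colbert and M. M. Peet. A convex parametrization of a new class of universal kernel functions. *JMLR* 21, 2020.
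- K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, 2001.
- A. Ene and A. Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. *ICML*, 2019.
- M. Fornasier, H. Rauhut and R. Ward. Low-rank matrix recovery via iteratively reweighted least squares minimization. *SIAM J. Optim.* 21, 2011.
- D. Garber. Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569, 2026.
- R. Gilad-Bachrach, A. Navot and N. Tishby. Bayes and Tukey meet at the center point. *COLT*, 2004.
- S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme and J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. arXiv:2106.04819, 2021.
- M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
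- C. Kümmerle, T. Masak and D. Stöger. Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765, 2026.
- G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.* 149, 2015.
- T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30, 2007.
- D. Martínez-Rubio, B. Bullins, C. Guzmán and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.
- P. McMullen. Inequalities between intrinsic volumes. *Monatsh. Math.* 111, 1991.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
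- Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.* 103, 2005.
- Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
- A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
- Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.
- A. Rakotomamonjy, F. Bach, S. Canu and Y. Grandvalet. SimpleMKL. *JMLR* 9, 2008.
- Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 1967.
- A. Talitckii, B. Colbert and M. M. Peet. Efficient convex algorithms for universal kernel learning. *JMLR* 25, 2024. arXiv:2304.07472.
- Q. Tran-Dinh, A. Kyrillidis and V. Cevher. A single-phase, proximal path-following framework. *Math. Oper. Res.* 43, 2018.
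- R. A. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.* 24, 1996.
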